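\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sinf}{S^{\mathsf{inf.}}}

\title{Limits of Incentive-Compatible Selection for Two Influentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents in a directed acyclic network are selected for their progeny, they may gain by hiding their out-edges. For selecting up to two agents without creating this incentive, Zhao, Zhang and Zhao (2023) gave a deterministic mechanism with approximation ratio $1/2$ and a general upper bound of $23/27$. We prove that no deterministic mechanism exceeds $2-\sqrt2\approx0.586$. We then show that $1/2$ is exactly optimal in two large classes of deterministic mechanisms. The first class selects only agents who can reach rank $o(n)$ among the $n$ agents by hiding edges. The second, which we call coarse, may select anyone but ignores how agents of negligible progeny are wired among themselves. The barrier for coarse mechanisms stops at two agents: for every $k\geq3$, we give a deterministic coarse mechanism that selects up to $k$ agents with ratio $1/2+1/(24k)$. For arbitrary randomized mechanisms, we lower the upper bound from $23/27$ to $0.823$ for two agents, and from $4/5$ to $0.764$ for one agent.
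\end{abstract}

\section{Introduction}
Suppose that a platform wants to reward the two most influential members of a referral network. It measures a member by her progeny, the number of members who follow her directly or through others. A member who conceals whom she follows keeps her own progeny and may reduce that of her rivals. The platform therefore needs a rule under which concealment never pays, that is, an incentive-compatible (IC) rule. It may also want a deterministic rule, since an award decided by lottery can be hard to justify.

Babichenko et al.~\cite{bdt20} studied the selection of one agent in forests. Their upper bound of $4/5$ on the approximation ratio uses only the hiding of edges. Zhang et al.~\cite{zzz21} introduced the model considered here, in which the network is a directed acyclic graph (DAG) and hiding is the only manipulation. The closest work to ours is by Zhao et al.~\cite{zzz23}, who reached the ratio $1/(1+\ln2)$ for one agent and began the study of two agents. Their Least Deterministic Mechanism (LDM) has ratio $1/2$, and their randomized mechanism LALD has ratio about $0.545$. They proved that $1/2$ is optimal if both agents come from the $1$-influential set,\footnote{The $j$-influential set consists of the agents who are among the top $j$ after hiding all their own out-edges.} because that set may have a single member. Outside this class, their upper bound is $23/27\approx0.852$. We know of no better published bound, even for deterministic mechanisms.

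We ask how far these results can be improved, and obtain the following answers.
\begin{itemize}
\item No deterministic IC mechanism for two agents has a ratio above $2-\sqrt2\approx0.586$ (Theorem~\ref{thm:det}).
\item Larger influential sets do not help deterministic mechanisms. LDM is optimal among those that select from the $j$-influential set, for any $j=o(n)$ (Theorem~\ref{thm:rank}).
\item LDM is also optimal among deterministic \emph{coarse} mechanisms (Theorem~\ref{thm:coarse}). These may select any agent and may use the agents' names. Their one restriction is that, for an agent of negligible progeny, they see only which significant agents she reaches first. All mechanisms in~\cite{zzz21,zzz23} are coarse, so within this class the randomness in LALD is necessary.
\item For every $k\geq3$, a deterministic coarse IC mechanism for $k$ agents has ratio $1/2+1/(24k)$ (Theorems~\ref{thm:ic} and~\ref{thm:ratio}). Hence such mechanisms can beat $1/2$ if and only if $k\geq3$.
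\item No randomized IC mechanism has a ratio above $0.823$ for two agents, or above $0.764$ for one agent (Theorem~\ref{thm:rand}).
\end{itemize}
We leave open whether a deterministic mechanism for two agents that lies outside both classes can beat $1/2$.

\subsection{Other Related Work}
Deterministic selection has mostly been studied with in-degree as the measure of influence. Alon et al.~\cite{afpt11} showed that no positive ratio is possible when exactly $k<n$ agents must be selected. Bjelde et al.~\cite{bfk17} allowed fewer winners and found that $1/2$ is the best deterministic ratio for up to two. Those bounds concern a different objective and allow agents to add edges, so they do not carry over.

For progeny and a single agent, Zhang et al.~\cite{zzz21} give an upper bound of $1/(1+\ln2)$ under a fairness axiom. Like coarseness, fairness declares certain edges irrelevant, but the two conditions are different. We use neither fairness nor that bound.

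Several of our tools are borrowed. Joining large stars and symmetrizing a randomized mechanism both appear in~\cite{bdt20}. Giving priority to the lowest-ranked influential agents is the idea behind the mechanisms of~\cite{zzz21,zzz23}. Ramsey theory is a classical way to make an algorithm depend only on the order of names~\cite{yao81,ns95}. We use the Graham--Rothschild theorem~\cite{gr71} for this purpose, and also to remove the dependence on small changes in progeny.

\section{Preliminaries}
We use the model of~\cite{zzz23}. A network is a DAG $G=(N,E)$ with $N=[n]=\{1,\dots,n\}$, where $(u,v)\in E$ means that $u$ follows $v$. Let $P(v,G)$ be the set of agents with a path to $v$, including $v$. Its size $p(v,G)$ is the \emph{progeny} of $v$. We omit $G$ when it is clear.

Write $u\succ v$ if $p(u)>p(v)$, or if $p(u)=p(v)$ and $u>v$. This ranks the agents as $i_1^*\succ\dots\succ i_n^*$. Put $p_j(G)=p(i_j^*,G)$. When up to $k$ agents are to be selected, we assume $n\geq k$ and write $\OPT=p_1+\dots+p_k$.

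\begin{definition}
A $k$-selection mechanism $f$ assigns to each network a probability distribution over sets of at most $k$ agents. It is \emph{IC} if no agent can raise her probability of being selected by deleting some of her out-edges. It is \emph{$\alpha$-optimal} if, in every network, the expected total progeny of the selected agents is at least $\alpha\cdot\OPT$.
\end{definition}

For a deterministic mechanism, $f(G)$ denotes the selected set. IC then says that \emph{a selected agent stays selected when she adds out-edges}, as long as the graph stays acyclic.

\begin{definition}
Let $G_v$ be $G$ without the out-edges of $v$, and let $r(v,G)$ be the rank of $v$ in $G_v$. The \emph{$j$-influential set} is $\Sinf_j(G)=\{v: r(v,G)\leq j\}$.
\end{definition}

LDM selects the two lowest-ranked members of $\Sinf_1$, or its only member if there is just one. It is IC and $1/2$-optimal~\cite{zzz23}.

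\begin{observation}\label{ob:half}
If $G'$ arises from $G$ by deleting out-edges of agents in $P(v,G)$, then $p_j(G)\leq p_j(G')+p(v,G)$ for all $j$. In particular, $p(v)\geq p_j/2$ for every $v\in\Sinf_j$.
\end{observation}
\begin{proof}
A path starting outside $P(v,G)$ uses no deleted edge, so every progeny falls by at most $p(v,G)$. For the second claim, take $G'=G_v$ and use $p_j(G_v)\leq p(v)$.
\end{proof}

We now define coarseness. Fix $k$ and $0<\delta\leq1/4$. An agent is \emph{minor} if her progeny is less than $\delta p_k$, and \emph{major} otherwise. Note that major agents follow only major agents. A major agent $v$ is a \emph{contact} of a minor agent $u$ if some path from $u$ to $v$ has no major agent other than $v$.

\begin{definition}
Two networks on the same agents are \emph{$\delta$-equivalent} if they have the same major agents and the same edges among them, and every minor agent has the same contacts in both. A mechanism is \emph{coarse} if, for some $\delta\in(0,1/4]$, it has the same outcome on any two $\delta$-equivalent networks.
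\end{definition}

The constant $\delta$ may be arbitrarily small. A coarse mechanism still has access to the following information.

\begin{observation}\label{ob:coarse}
In two $\delta$-equivalent networks, each major agent $v$ has the same set $P(v)$. This remains true after the same out-edges of major agents are deleted from both. For $j\leq k$, the two networks have the same $j$-influential set, and its members are major.
\end{observation}
\begin{proof}
A minor agent reaches $v$ exactly when one of her contacts does, which gives the first two claims. Members of $\Sinf_k$ are major by Observation~\ref{ob:half}. Only agents who are major in $G$ can outrank a major agent $v$ in $G_v$, so $r(v)$ is the same in both networks.
\end{proof}

The mechanisms of~\cite{zzz21,zzz23} depend only on these influential sets and on the progenies of their members. They are therefore coarse.

In our constructions, a \emph{hub of weight $W$} is an agent with $W$ private \emph{leaves}. A leaf follows only her hub and has no followers.

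\section{Select Two Agents}
Our bounds all force a mechanism to select two agents whose progeny is far below that of the top two. There are two ways to do this. Two selected agents may lie on one path, which then joins the rest of the network. Or they may lie in separate parts of the network and both follow the same pair of agents.

\subsection{Limitation of Deterministic Mechanisms}
We begin with a bound that needs no assumption beyond determinism.

\begin{theorem}\label{thm:det}
No deterministic IC $2$-selection mechanism is $\alpha$-optimal with $\alpha>2-\sqrt2$.
\end{theorem}
\begin{proof}
Suppose that $f$ is such a mechanism, and note that
\[
\frac{\sqrt2}{1+\sqrt2}=\frac{2}{2+\sqrt2}=2-\sqrt2 .
\]
Take a hub $a$ of weight $W$, a hub $b$ of weight $\lfloor\sqrt2W\rfloor$, and three more agents $y,z_1,z_2$, called helpers. We vary only the edges among these five agents. We take $W$ large and state progenies up to an additive constant.

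\emph{Step 1: if neither hub has an out-edge, both hubs are selected.} Otherwise the selected progeny is at most $\sqrt2W$, while $\OPT=(1+\sqrt2)W$. By IC, it follows that $a$ is selected whenever $b$ has no out-edge.

\emph{Step 2: if $b$ has no out-edge and $a$ has no path to $b$, then $b$ is selected.} Suppose not. Agent $a$ is selected, but her progeny alone is too small. So a helper $h$ reachable from $a$ is also selected. Add the edge $(h,b)$. Then $h$ stays selected by IC, and $a$ is selected by Step~1. Their total progeny is $2W$, while $\OPT=(2+\sqrt2)W$. This is a contradiction.

\emph{Step 3.} Consider the network with edges $(a,y)$, $(b,z_1)$ and $(b,z_2)$. By Step~2 and IC, $b$ is selected. She provides only half of $\OPT$, so some $x\in\{a,y,z_1,z_2\}$ is selected too.
\begin{enumerate}
\item If $x\in\{z_1,z_2\}$, add the edge $(x,a)$. Now $a$ and $y$ each have progeny $(1+\sqrt2)W$, while $b$ and $x$ each have $\sqrt2W$.
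\item If $x\in\{a,y\}$, add the edges $(x,z_1)$ and $(x,z_2)$. Now $z_1$ and $z_2$ each have progeny $(1+\sqrt2)W$, which equals the total of $b$ and $x$.
\end{enumerate}
In both cases $x$ stays selected. If $b$ hides her out-edges in the new network, Step~2 applies, so $b$ is selected in the new network as well. The ratio tends to $2-\sqrt2$ in the first case and to $1/2$ in the second, a contradiction.
\end{proof}

\subsection{Limitation of the Influential Sets}
The $2$-influential set always contains an optimal pair, and LALD uses it to beat $1/2$. Without randomness, even far larger influential sets give no improvement.

\begin{theorem}\label{thm:rank}
Let $j(n)=o(n)$. A deterministic IC $2$-selection mechanism that selects only from $\Sinf_{j(n)}$ in networks with $n$ agents is not $\alpha$-optimal for any $\alpha>1/2$.
\end{theorem}
\begin{proof}
Suppose that $f$ is such a mechanism with $\alpha>1/2$. Fix an integer $K\geq20$ with $(K+16)/(2K)<\alpha$. Let $M$ be large and put $W=KM$.

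Take three hubs of weight $W$. For each hub $h$, add a set $V_h$ of $M$ helpers and a set of $4M$ boosters. Each of these boosters follows all of $V_h$ and the two hubs other than $h$. For a set $X$ of helpers, let $G(X)$ be the network in which, for every $h$, each member of $X\cap V_h$ follows the two hubs other than $h$. There are no other edges. Agents other than hubs have progeny at most $4M+1$, so $f(G(X))$ always contains a hub.

Call $v\in V_h$ \emph{critical} for $X$ if $v\notin X$ and $h\in f(G(X\cup\{v\}))$. Choose $X$ uniformly at random. For each $v$, the map $X\mapsto X\cup\{v\}$ is a bijection from the sets avoiding $v$ to the sets containing $v$. So the expected number of critical helpers is
\[
\mathbb E\sum_{\text{hubs }h\in f(G(X))}|X\cap V_h|\ \geq\ \mathbb E\min_h|X\cap V_h|\ \geq\ M/3
\]
for large $M$, by the law of large numbers. Fix $X$ and $h$ such that the set $Z$ of critical helpers in $V_h$ has size at least $M/9$. Since $n=O(M)$, we may assume $|Z|\geq\max\{j(n),2\}$.

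Let $H$ be $G(X)$ with edges added from $h$ to all of $Z$. The members of $Z$ have equal progeny, which is at least $W+12M$. Every other agent has progeny at most $W+10M+1$.

We claim that $\Sinf_{j(n)}(H)\subseteq Z\cup\{h\}$. The other two hubs have no edges to hide and rank below all of $Z$. Any remaining agent has progeny at most $4M+1$, and when she hides her edges, each member of $Z$ keeps progeny at least $W$. This proves the claim.

One agent provides at most half of $\OPT$ in $H$, so $f(H)$ has two members and contains some $z\in Z$. Let $H^+$ be $H$ with edges added from $z$ to the two hubs other than $h$. Then $z\in f(H^+)$ by IC. Moreover, $(H^+)_h=G(X\cup\{z\})$ and $z$ is critical, so $h\in f(H^+)$. The selected progeny in $H^+$ is at most $2(W+16M)$, while $\OPT\geq4W$. This contradicts the choice of $K$.
\end{proof}

\subsection{Optimality of LDM among Coarse Mechanisms}
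The last proof worked by pushing every safe choice out of the influential set. A mechanism that may select anyone can fall back on another hub, or on an agent whom that hub follows. We now show that for coarse mechanisms these choices also run out.

\begin{theorem}\label{thm:coarse}
No deterministic coarse IC $2$-selection mechanism is $\alpha$-optimal with $\alpha>1/2$.
\end{theorem}

A coarse mechanism can react to names, or to the parity of a progeny. Our first task is to find a family of networks on which such reactions are under control.

Let $A$ be a finite nonempty alphabet. An \emph{$m$-parameter word} is a word over $A\cup\{\xi_1,\dots,\xi_m\}$ in which every $\xi_i$ occurs and the first occurrences come in the order $\xi_1,\dots,\xi_m$. If $w$ has $M$ parameters and $u$ is a parameter word of length $M$, then $w\circ u$ is obtained from $w$ by replacing each $\xi_j$ with the $j$-th symbol of $u$.

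\begin{lemma}[Graham and Rothschild~\cite{gr71}]\label{lem:gr}
For every $A$ and all integers $0\leq m\leq M$ and $C\geq1$, there is an $L$ with the following property. For any coloring of the $m$-parameter words of length $L$ with $C$ colors, there is an $M$-parameter word $w$ of length $L$ such that $w\circ u$ has the same color for all $m$-parameter words $u$ of length $M$.
\end{lemma}

Since $\circ$ is associative, applying the lemma once for each $m$ handles all $m\leq M$ together. That is, for a suitable $L$ depending only on $A$, $M$ and $C$, we can find $w$ such that the color of $w\circ u$ depends only on the number of parameters of $u$.

For the rest of this subsection, suppose that $f$ is deterministic, IC, coarse with constant $\delta$, and $\alpha$-optimal with $\alpha>1/2$.

Take three hubs $a,b,c$ of weight $W$ and a pool of $L$ further agents. Let $A$ consist of all subsets of $\{a,b,c\}$. For an $m$-parameter word $w$ of length $L$ and a DAG $H$ on $\{a,b,c\}\cup[m]$, define a network $G(w,H)$ as follows.
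\begin{itemize}
\item If the $i$-th symbol of $w$ lies in $A$, then the $i$-th pool agent follows exactly that set of hubs.
\item The pool agent at the first occurrence of $\xi_j$ is called \emph{helper $j$}. The agents at the other occurrences of $\xi_j$ follow only her.
\item The edges among hubs and helpers are those of $H$.
\end{itemize}
Color $w$ by the function that sends each $H$ to the set of nodes of $H$ selected in $G(w,H)$. For $m\leq16$, the number of colors is bounded independently of $L$ and $W$. Choose $L$ as above for $M=16$. Then choose $W$ so large that
\begin{equation}\label{eq:W}
L+3<\delta W\qquad\text{and}\qquad W+2L+1<2\alpha W .
\end{equation}
Finally, fix a $16$-parameter word $w$ such that the color of $w\circ u$ depends only on the number of parameters of $u$.

A \emph{skeleton} is a DAG $H$ on $\{a,b,c\}\cup[16]$. We write $f(H)$ for $f(G(w,H))$. The \emph{side} of a hub is the set of nodes reachable from it, including the hub. A node is \emph{active} if it lies on some side, and the active nodes induce the \emph{active part} of $H$. A skeleton is \emph{tidy} if no inactive helper follows an active helper. Inactive helpers may still follow hubs or each other.

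\begin{lemma}\label{lem:inv}
Let $H$ and $H'$ be tidy skeletons. Suppose that their active parts are isomorphic by a map that fixes the hubs and preserves the order of the helpers. Then $f(H)$ and $f(H')$ contain the same hubs.
\end{lemma}
\begin{proof}
Active nodes have progeny above $W$, and all other agents have progeny at most $L$. Also $W\leq p_2\leq4W$. By \eqref{eq:W} and $\delta\leq1/4$, the major agents are exactly the active nodes. Since $H$ is tidy, all contacts of an inactive helper are hubs.

Let $H$ have $m$ active helpers, and let $\bar H$ be its active part with these helpers renamed $1,\dots,m$ in order. Define a word $u$ of length $16$ as follows. Its $j$-th symbol is $\xi_i$ if $j$ is the $i$-th active helper, and is the set of contacts of $j$ if $j$ is inactive.

The networks $G(w,H)$ and $G(w\circ u,\bar H)$ are $\delta$-equivalent. Indeed, the only change is that each inactive helper, and each pool agent assigned to her by $w$, now follows her contacts directly. In the same way, $G(w,H')$ is $\delta$-equivalent to $G(w\circ u',\bar H)$ for some $m$-parameter word $u'$ and the same $\bar H$. The words $w\circ u$ and $w\circ u'$ have the same color, and the lemma follows.
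\end{proof}

Call a skeleton \emph{simple} if its three sides are disjoint and all its inactive helpers are isolated. A node on exactly one side has progeny at most $W+L+1$, and a node on two sides has progeny above $2W$. So \eqref{eq:W} gives two rules.
\begin{itemize}
\item[(R1)] In a simple skeleton, $f$ selects two active nodes.
\item[(R2)] If a skeleton has two nodes that each lie on two sides, then $f$ does not select two nodes that each lie on exactly one side.
\end{itemize}

\begin{lemma}\label{lem:side}
Let $H$ be a simple skeleton and $h$ a hub. Let $H^0$ be $H$ with all edges within the side of $h$ deleted. If $h\in f(H^0)$, then $f(H)$ consists of $h$ and a node on another side.
\end{lemma}
\begin{proof}
The skeleton $H_h$ is tidy and has the same active part as $H^0$. By Lemma~\ref{lem:inv} and IC, $h\in f(H)$. By (R1), a second active node $v$ is selected.

Suppose that $v$ is on the side of $h$. Form $H^+$ by adding edges from $v$ to the other two hubs. This creates no cycle, because the sides of $H$ are disjoint. By IC, $v\in f(H^+)$. The skeleton $(H^+)_h$ is again tidy with the same active part as $H^0$, so $h\in f(H^+)$. But $h$ and $v$ lie on one side only, while the other two hubs each lie on two sides. This violates (R2).
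\end{proof}

A \emph{spare} of a hub $h$ is a helper who, in the skeleton, has no out-edge and has a single in-edge, which comes from $h$. We now follow the mechanism around the three hubs.

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
By (R1), two hubs are selected in the skeleton without edges. Call them $a$ and $b$, and call the third hub $c$. For $h\in\{a,b\}$, let $\mathcal A_h$ be the set of simple skeletons with at most nine active helpers in which $h$ has at least two spares and the other hubs have no out-edges.

\emph{Step 1: after possibly exchanging $a$ and $b$, we have $c\in f(H)$ for every $H\in\mathcal A_a$.}

Suppose that $b\in f(H)$ for some $H\in\mathcal A_a$, and also $a\in f(H')$ for some $H'\in\mathcal A_b$. Pick two spares in each skeleton, and identify the smaller with the smaller and the larger with the larger. The two orders on the active helpers extend to one linear order on at most $9+9-2=16$ elements. By Lemma~\ref{lem:inv}, we may therefore assume that $H$ and $H'$ have exactly two active helpers in common, and that these are spares in both.

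Let $U$ be the union of $H$ and $H'$. Then $U_a$ is tidy and has the same active part as $H'$, so $a\in f(U)$. Symmetrically, $b\in f(U)$. The two common helpers each lie on two sides of $U$, which violates (R2).

So we may assume that $b\notin f(H)$ for every $H\in\mathcal A_a$. Lemma~\ref{lem:side} then gives $f(H)=\{a,c\}$.

\emph{Step 2.} Let $\mathcal B$ be the set of simple skeletons with at most nine active helpers in which $a$ has at least three spares, $c$ has at least two spares, and $b$ has no out-edge. \emph{We claim that $b\in f(H)$ for every $H\in\mathcal B$.}

Deleting the edges within the side of $c$ gives a member of $\mathcal A_a$. By Step~1 and Lemma~\ref{lem:side}, $f(H)=\{c,x\}$, where $x=b$ or $x$ is on the side of $a$.

In the latter case, form $H^+$ by adding edges from $x$ to two spares of $c$. Then $x\in f(H^+)$. The skeleton $(H^+)_c$ is tidy. Since $a$ has lost at most one spare, its active part is that of a member of $\mathcal A_a$. Step~1, Lemma~\ref{lem:inv} and IC give $c\in f(H^+)$. This violates (R2), so $x=b$.

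\emph{Step 3.} Let $H$ be the skeleton in which $a$ has four spares, $c$ has three, $b$ has two, and there are no other edges. Then $H_b\in\mathcal B$. By Step~2 and Lemma~\ref{lem:side}, $f(H)=\{b,x\}$ with $x$ on the side of $a$ or of $c$.

Form $H^+$ by adding edges from $x$ to the two spares of $b$. Then $x\in f(H^+)$. Each of $a$ and $c$ has lost at most one spare, so $(H^+)_b\in\mathcal B$, and hence $b\in f(H^+)$. This violates (R2) and completes the proof.
\end{proof}

\subsection{Limitation of Randomized Mechanisms}
The same two ways of joining hubs give linear constraints on randomized mechanisms. Averaging takes the place of Lemma~\ref{lem:inv}, so coarseness is not needed. The argument also covers the selection of one agent.

\begin{theorem}\label{thm:rand}
If an IC $k$-selection mechanism is $\alpha$-optimal, then
\[
\alpha\leq\frac{6e-2}{8e-3}<0.764\ \text{ for }k=1,\qquad
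\alpha\leq\frac{12e-18}{15e-23}<0.823\ \text{ for }k=2 .
\]
\end{theorem}
\begin{proof}
Let $k\in\{1,2\}$ and $\lambda=2k(1-\alpha)$. Renaming the agents uniformly at random preserves IC and the ratio. So we may assume that the selection probabilities are invariant under isomorphism.

Fix integers $D>k$ and $R\geq1$. Take $k+1$ hubs of weight $W$ and $(k+1)R+D$ helpers. For $m\in\{0,\dots,R\}^{k+1}$, a hub $i$ and $0\leq t\leq D$, define $G_i(t,m)$ as follows. For each hub $j$, a separate group of $m_j$ helpers follows all hubs except $j$. Hub $i$ follows $t$ further helpers. The remaining helpers are isolated.

Choose $i$ and $m\in\{0,\dots,R-1\}^{k+1}$ uniformly and independently. Define three average selection probabilities in $G_i(t,m)$:
\begin{itemize}
\item $\beta_t$, for hub $i$;
\item $y_t$, for a given one of the $t$ helpers whom she follows;
\item $\omega_t$, for a uniformly chosen other hub.
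\end{itemize}
Let $W\to\infty$ and then $R\to\infty$, along subsequences on which these finitely many numbers converge. We use the same symbols for the limits.

In $G_i(t,m)$, the hubs and the $t$ helpers have progeny $W+O(1)$, and all others have progeny $O(1)$. Hence
\begin{equation}\label{eq:value}
(k+1)\beta_0\geq k\alpha,\qquad \beta_t+ty_t+k\omega_t\geq k\alpha\quad(1\leq t\leq D).
\end{equation}

Next, consider any network whose top $k$ agents have progeny $2W+O(1)$. Suppose that two agents of progeny $W+O(1)$ have selection probabilities summing to $\sigma$. The expected selected progeny is then at most $(2k-\sigma)W+O(1)$, so $\sigma\leq\lambda+o(1)$. We apply this twice.
\begin{enumerate}
\item In $G_i(t,m)$, let one of the $t$ helpers, $z$, add edges to all hubs other than $i$. Her probability does not fall. For any $s<t$, hub $i$ can hide all but $s$ of her edges, including the edge to $z$. This produces a copy of $G_i(s,m')$, where $m'$ is $m$ with $m_i$ increased by one. Replacing $m$ with $m'$ changes an average probability by at most $1/R$. By IC,
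\begin{equation}\label{eq:chain}
y_t+\beta_s\leq\lambda\qquad(0\leq s<t\leq D).
\end{equation}
\item In $G_i(t,m)$ with $t\geq k$, let a second hub $j$ follow the same $t$ helpers. By hiding her edges, $j$ produces $G_i(t,m)$, and $i$ produces $G_j(t,m)$. By IC and averaging,
\begin{equation}\label{eq:par}
2\omega_t\leq\lambda\qquad(k\leq t\leq D).
\end{equation}
\end{enumerate}

Put $d_t=\lambda-\beta_t$ and $\eta=k\alpha-(1+k/2)\lambda$. Inequalities \eqref{eq:value} and \eqref{eq:par} give $d_t+\eta\leq ty_t$ for $t\geq k$. Inequality \eqref{eq:chain} gives $y_k\leq d_0$, $y_t\leq d_{t-1}$ and $d_{D-1}\geq0$. Since $(k-1)!=1$, we obtain
\[
\frac{d_k+\eta}{k!}\leq d_0,\qquad
\frac{d_t+\eta}{t!}\leq\frac{d_{t-1}}{(t-1)!}\quad(k<t<D).
\]
Summing yields $\eta\sum_{t=k}^{D-1}1/t!\leq d_0\leq\lambda-k\alpha/(k+1)$. As $D$ is arbitrary,
\[
(e-k)\eta\leq\lambda-\frac{k\alpha}{k+1}.
\]
For $k=1$ this reads $(e-1)(4\alpha-3)\leq2-5\alpha/2$. For $k=2$ it reads $(e-2)(10\alpha-8)\leq4-14\alpha/3$. Solving for $\alpha$ gives the two bounds.
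\end{proof}

\section{Select Three or More Agents}
To beat $1/2$ on a network with many equally large hubs, a $2$-selection mechanism must fill both places. This is rule (R1), and it drives the proof of Theorem~\ref{thm:coarse}. With three places, filling two is enough. The third can be reserved for an agent whose progeny is guaranteed to be larger. The next definition is our test for using the reserved place.

\begin{definition}\label{def:prom}
An agent $v$ is \emph{prominent} in $G$ if
\[
p_2(G_v)\leq\tfrac45\,p(v,G),\qquad\text{or}\qquad
p_2\big((G_v)_u\big)\leq\tfrac79\,p(v,G)\ \text{ for some agent }u.
\]
\end{definition}

\begin{framed}
\noindent\textbf{Ascending Quota Mechanism (AQM), for $k\geq3$}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Let $\pi(v)=1$ if $v$ is prominent, and $\pi(v)=0$ otherwise. Give each agent the quota
\[
q(v)=\begin{cases}
k-r(v)+\pi(v), & r(v)\leq2,\\
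k-3, & r(v)=3,\\
\max\{k+1-r(v),\,0\}, & r(v)\geq4.
\end{cases}
\]
\item Scan the agents in the order $i_n^*,\dots,i_1^*$. Select $v$ if fewer than $q(v)$ agents have been selected before her turn.
\end{enumerate}
\end{framed}

No quota exceeds $k$, so at most $k$ agents are selected. A quota cannot decrease when $r(v)$ decreases or when $v$ becomes prominent.

\begin{example}
Let $k=3$. On three disjoint stars of equal size, AQM selects two of the centers. On the path $1\to2\to\dots\to160$, it first selects agents $80$ and $81$, for whom $r=2$ and $r=1$. Agents $82,\dots,89$ are not prominent and are passed over. The last place goes to agent $90$, who is prominent with $u=45$.
\end{example}

\begin{theorem}\label{thm:ic}
AQM is IC and coarse.
\end{theorem}
\begin{proof}
Let $G'$ arise from $G$ when $v$ hides some out-edges. Her own quota is unchanged, since $G'_v=G_v$. If $u\prec v$ in $G$, then $v\notin P(u,G)$, so $u$ keeps her progeny. Since $G'_u$ is a subgraph of $G_u$, the quota of $u$ does not decrease.

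Thus every agent scanned before $v$ in $G$ is also scanned before $v$ in $G'$. These agents come in the same order and have quotas at least as large, though other agents may be inserted among them. We claim that after each of them, the number selected in $G'$ is at least the number selected in $G$. This follows by induction: a strict lead can shrink by at most one, and when the numbers are equal, an agent selected in $G$ is also selected in $G'$. So if $v$ is selected in $G'$, she is selected in $G$. This proves IC.

For coarseness, take $\delta=1/90$. By Observation~\ref{ob:coarse}, it suffices to show that $\delta$-equivalent networks agree on whether an agent $v\in\Sinf_2$ is prominent. We have $p(v)\geq p_k/2$, so only major agents can exceed the thresholds in Definition~\ref{def:prom}. The networks therefore agree on the first condition, and on the second condition for each major $u$.

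If a minor $u$ satisfies the second condition, then $p(u)<p(v)/45$. Observation~\ref{ob:half}, applied in $G_v$, gives $p_2(G_v)\leq(\frac79+\frac1{45})p(v)=\frac45p(v)$. So the first condition already holds.
\end{proof}

\begin{theorem}\label{thm:ratio}
For every $k\geq3$, AQM is $\left(\frac12+\frac1{24k}\right)$-optimal.
\end{theorem}
\begin{proof}
Let $v_1,v_2,\dots$ be the selected agents in the order of selection, so that $q(v_s)\geq s$. Since $r(i_t^*)\leq t$, induction on $t=k,\dots,4$ shows that at least $k+1-t$ agents have been selected after the turn of $i_t^*$. Hence the count is at least $k-3$ before the turn of $i_2^*$, at least $k-2$ after it, and at least $k-1$ at the end.

For $s\leq k-3$, we have $r(v_s)\leq k+1-s$, so $p(v_s)\geq p_{k+1-s}/2$ by Observation~\ref{ob:half}. These agents contribute at least $(p_4+\dots+p_k)/2$.

Write $x=v_{k-2}$, $y=v_{k-1}$, and $z=v_k$ if she exists. All of them lie in $\Sinf_2$, so each has progeny at least $p_2/2$. Let $T$ be their total progeny. We will show that
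\begin{equation}\label{eq:top}
T\geq\tfrac{37}{72}(p_1+2p_2).
\end{equation}
This suffices, because the selected progeny is then at least
\[
\tfrac12\OPT+\tfrac1{72}(p_1+p_2+p_3)\ \geq\ \left(\tfrac12+\tfrac1{24k}\right)\OPT .
\]

\emph{Case 1: only $k-1$ agents are selected.} If an agent $v$ is not prominent, then
\[
p(x)\geq p_2(G_x)\geq p_2\big((G_v)_x\big)>\tfrac79p(v).
\]
If $i_1^*$ is not selected, then her quota is $k-1$ and she is not prominent. So $T\geq\frac{14}9p_1\geq\frac{14}{27}(p_1+2p_2)$.

Otherwise $y=i_1^*$. Then either $x=i_2^*$, or $i_2^*$ was passed over at count $k-2$ and is not prominent. In both situations $T\geq p_1+\frac79p_2\geq\frac{16}{27}(p_1+2p_2)$. Since $14/27>37/72$, inequality \eqref{eq:top} holds.

\emph{Case 2: $k$ agents are selected.} We first show that a prominent $v\in\{y,z\}$ has $p(v)\geq\frac59p_2$.

If $v$ has no out-edge, then $v\in\Sinf_2$ gives $p(v)\geq p_2$. So let $v$ follow some agent $v'$. Then $x\in P(v)$, since otherwise both $v$ and $v'$ would outrank $x$ in $G_x$. There are three possibilities.
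\begin{enumerate}
\item The first condition of Definition~\ref{def:prom} holds. Then $p_2\leq\frac95p(v)$ by Observation~\ref{ob:half}.
\item We have $p(x)\leq\frac79p(v)$. Then $p_2\leq2p(x)\leq\frac{14}9p(v)$.
\item The second condition holds for some $u$, and $p(x)>\frac79p(v)$. Both $x$ and $v$ have progeny above $\frac79p(v)$ in $G_v$, but at most one agent does in $(G_v)_u$. So $u\in P(x)\cup P(v)=P(v)$, and Observation~\ref{ob:half} gives $p_2\leq\frac{16}9p(v)$.
\end{enumerate}
Each possibility gives $p(v)\geq\frac59p_2$.

Now $q(z)=k$, so $z$ is prominent and lies in $\Sinf_1$. Also $q(y)\geq k-1$, so $y$ is prominent or lies in $\Sinf_1$. Therefore
\[
p(z)\geq\max\left\{\tfrac12p_1,\tfrac59p_2\right\},\qquad
p(y)\geq\min\left\{\tfrac12p_1,\tfrac59p_2\right\}.
\]
Adding $p(x)\geq p_2/2$ gives $T\geq\frac12(p_1+2p_2)+\frac1{18}p_2$.

If $z\neq i_1^*$, then $p_2\geq p(z)\geq p_1/2$. So $p_2\geq(p_1+2p_2)/4$, and \eqref{eq:top} follows. If $z=i_1^*$, then $T\geq p_1+p_2\geq\frac23(p_1+2p_2)$.
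\end{proof}

\begin{corollary}
The best approximation ratio of a deterministic coarse IC $k$-selection mechanism is exactly $1/2$ for $k\in\{1,2\}$, and is greater than $1/2$ for every $k\geq3$.
\end{corollary}
\begin{proof}
For $k=1$, selecting the lowest-ranked member of $\Sinf_1$ is coarse, IC and $1/2$-optimal; this is the logarithmic mechanism of~\cite{zzz23} with $\beta=1$. A better mechanism would select a center in a network of two equal large stars. She would stay selected after following the other center, which gives ratio $1/2$.

For $k=2$, combine LDM with Theorem~\ref{thm:coarse}. For $k\geq3$, use Theorems~\ref{thm:ic} and~\ref{thm:ratio}.
\end{proof}

\section{Discussion}
We have shown that LDM leaves little room for deterministic improvement. The best deterministic ratio for two agents lies between $1/2$ and $2-\sqrt2$. It equals $1/2$ if the mechanism is coarse, or if it selects from the $j$-influential set with $j=o(n)$.

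The first open question is whether $1/2$ is optimal without either restriction. A better mechanism would have to behave in two unusual ways. By Theorem~\ref{thm:rank}, for infinitely many $n$ it would sometimes select an agent who is outranked by $\Omega(n)$ others even after hiding her edges. By the proof of Theorem~\ref{thm:coarse}, it would sometimes change its outcome when at most $L$ agents, each of progeny at most $L$, are rewired without changing the set $P(v)$ of any major agent $v$. Here $L$ is an absolute constant, while the largest progeny can be arbitrarily large.

The second question concerns randomized mechanisms for two agents, where we do not expect Theorem~\ref{thm:rand} to be tight. Its proof uses only the first of the three steps behind Theorem~\ref{thm:coarse}, and fractional versions of the other two may give a smaller bound.

Finally, we have not optimized the constants in AQM. The best deterministic ratio for three agents is at least $37/72$, and its exact value remains open.

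\begin{thebibliography}{9}

\bibitem{afpt11}
Noga Alon, Felix Fischer, Ariel Procaccia, and Moshe Tennenholtz.
\newblock Sum of us: Strategyproof selection from the selectors.
\newblock In {\em Proceedings of TARK}, pages 101--110, 2011.

\bibitem{bdt20}
Yakov Babichenko, Oren Dean, and Moshe Tennenholtz.
\newblock Incentive-compatible selection mechanisms for forests.
\newblock In {\em Proceedings of EC}, pages 111--131, 2020.

\bibitem{bfk17}
Antje Bjelde, Felix Fischer, and Max Klimm.
\newblock Impartial selection and the power of up to two choices.
\newblock {\em ACM Transactions on Economics and Computation}, 5(4):1--20, 2017.

\bibitem{gr71}
Ronald L. Graham and Bruce L. Rothschild.
\newblock Ramsey's theorem for $n$-parameter sets.
\newblock {\em Transactions of the American Mathematical Society}, 159:257--292, 1971.

\bibitem{ns95}
Moni Naor and Larry Stockmeyer.
\newblock What can be computed locally?
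\newblock {\em SIAM Journal on Computing}, 24(6):1259--1277, 1995.

\bibitem{yao81}
Andrew C.-C. Yao.
\newblock Should tables be sorted?
\newblock {\em Journal of the ACM}, 28(3):615--628, 1981.

\bibitem{zzz21}
Xiuzhen Zhang, Yao Zhang, and Dengji Zhao.
\newblock Incentive compatible mechanism for influential agent selection.
\newblock In {\em Proceedings of SAGT}, pages 79--93, 2021.

\bibitem{zzz23}
Yuxin Zhao, Yao Zhang, and Dengji Zhao.
\newblock Incentive-compatible selection for one or two influentials.
\newblock In {\em Proceedings of IJCAI}, pages 2931--2938, 2023. arXiv:2306.07707.

\end{thebibliography}

\end{document}
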